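\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\tn}{\tilde{n}}
\newcommand{\sub}{{\downarrow}}
\newcommand{\Sep}{\textsc{Separate}}
\newcommand{\Level}{\textsc{Level}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\lik}{lik}
\DeclareMathOperator{\base}{base}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
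\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\title{Differentially Private Approximation from a Black Box:\\ Tight Ratios with Almost Linear Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every approximation algorithm for a sum of bounded per-record losses can be made differentially private, as a black box and with the same approximation ratio. Suppose that solutions are $s$ bits long and records come from a universe of size $N$. The private algorithm runs in time polynomial in $s$ and $N$. Its average loss is within an arbitrarily small constant of the non-private guarantee once there are about $s(sN)^{\eta}/\eps$ records, for any constant $\eta>0$. This comes within a factor of about $(sN)^\eta$ of the exponential mechanism, which takes exponential time.

For $k$-median and $k$-means in \emph{every} finite metric, we obtain essentially the ratio of any non-private algorithm, with additive error about $\min\{k(kN)^\eta,k^{3/2}\}/\eps$. Our main tool is a Sample and Aggregate mechanism that answers $n$ adaptive black-box queries, each about a subsample of size $n^{1-\eta}$, from only $n$ records.
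\end{abstract}

\section{Introduction}

Differential Privacy (DP)~\cite{DMNS06} requires that the output distribution of an algorithm barely depend on any one input record. For optimization problems, its statistical price is well understood. If a solution is $s$ bits long and each record contributes at most $1$ to the objective, the exponential mechanism~\cite{MT07} has additive error $O(s/\eps)$. However, it takes time $2^s$, and for NP-hard problems an efficient algorithm must settle for an approximation ratio. A line of work starting with Gupta et al.~\cite{GLMRT10} asks whether one can have both: the best ratio achievable efficiently without privacy, and the best additive error achievable privately without efficiency.

Clustering has been the main test case. Ghazi, Kumar and Manurangsi~\cite{GKM20} showed that any algorithm for Euclidean $k$-means or $k$-median can be made private while losing only a factor $1+\alpha$ in its ratio. Their additive error contains a term $k^{O_\alpha(1)}$, and their proof relies on Euclidean dimension reduction. They asked how small the additive error can be at this ratio, and whether the result extends to other metrics. We address both questions through a reduction that does not depend on the problem being solved.

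\paragraph{Problem Formulations.}
A \emph{decomposable problem} consists of a universe $U$ of $N$ possible records, a finite set $\cC$ of solutions, and an efficiently computable loss $\ell:U\times\cC\to[0,1]$. On input $\bX=(x_1,\dots,x_n)$, the goal is to minimize $\ell_{\bX}(C):=\frac1n\sum_i\ell(x_i,C)$. A \emph{$w$-approximation algorithm} returns a solution whose expected loss is at most $w$ times the minimum.

In \emph{$(k,p)$-Clustering}, we are given a public metric of diameter at most $1$ on $U\cup F$, and a public family $\cC$ of nonempty subsets of $F$ of size at most $k$. The cost of $C\in\cC$ is $\cost_{\bX}(C):=\sum_i\dist(x_i,C)^p$, and $\opt$ is the minimum cost. The cases $p=1,2$ are $k$-median and $k$-means. The family $\cC$ may encode further constraints on the centers. A \emph{$(w,t)$-approximation} is a solution of cost at most $w\cdot\opt+t$.

\paragraph{Main Results.}
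Throughout, $w,p\ge1$ and $\alpha,\eta\in(0,1)$ are constants, $0<\eps\le1$, and $0\le\delta\le1/2$. Let
\[
t(s,N):=\begin{cases}\min\{s\,(sN)^{\eta},\ s^{3/2}\}&\text{if }\delta>0,\\ s^2&\text{if }\delta=0.\end{cases}
\]
The notation $\tO$ hides factors polylogarithmic in $s,n,N,|F|$ and, when $\delta>0$, in $1/\delta$. By \emph{efficient} we mean polynomial in $n$, $N$, $\log|\cC|$, $k\log|F|$ and $\log(1/\delta)$, whichever apply.

\begin{theorem}\label{thm:general}
Suppose that a decomposable problem with $|\cC|\le2^s$ has an efficient (not necessarily private) $w$-approximation algorithm. Then there is an efficient $(\eps,\delta)$-DP algorithm that, whenever $n\ge\tO(t(s,N)/\eps)$, outputs with probability $0.99$ a solution $C$ with
\[
\ell_{\bX}(C)\le w\cdot\min_{C^*\in\cC}\ell_{\bX}(C^*)+\alpha .
\]
The analogous statement holds for maximization.
\end{theorem}

For clustering, the additive $\alpha$ can be absorbed into the ratio, however small the optimum is.

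\begin{theorem}\label{thm:metric}
Suppose that there is an efficient $w$-approximation algorithm for weighted instances of $(k,p)$-Clustering in a given metric with a given family $\cC$. Then there is an efficient $(\eps,\delta)$-DP algorithm that, with probability $0.99$, outputs a $\big(w(1+\alpha),\tO(t(k,N)/\eps)\big)$-approximation.
\end{theorem}

An additive error of $\Omega(k)$ is necessary for any ratio.\footnote{Take $k$ independent random points in the uniform metric on $N\ge100k$ points. Then $\opt=0$, but a private algorithm opens a center at each input point with probability at most $e^\eps k/N+\delta$.} Thus, for $N=\poly(k)$ and $\delta>0$, the exponent of $k$ in Theorem~\ref{thm:metric} is arbitrarily close to optimal. Table~\ref{tab} compares our bounds with earlier ones.

\begin{table}[t]
\centering\small
\begin{tabular}{r|c|c|c|c}
\hline
Reference & Metric & Ratio & $\eps\cdot$ Additive error & Time\\\hline
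Exp.\ Mech.~\cite{MT07} & any & $1$ & $k$ & $|F|^k$\\
\cite{GLMRT10} & any & $6$ & $k^2$ & poly\\
\cite{JNN21,GKKMS24} & any & $O(1)$ & $k$ & poly\\
\cite{DHS24} & $\R^d$ & $O(1)$ & $k\sqrt d$ & poly\\
\cite{GKM20} & $\R^d$ & $w(1+\alpha)$ & $k^{O_\alpha(1)}+k\sqrt d$ & poly\\\hline
Theorem~\ref{thm:metric} & any & $w(1+\alpha)$ & $\min\{k(kN)^\eta,k^{3/2}\}$ & poly\\
Corollary~\ref{cor:euclid} & $\R^d$ & $w(1+\alpha)$ & $k^{1+\eta}+k\sqrt d$ & poly\\\hline
\end{tabular}
\caption{$(\eps,\delta)$-DP algorithms for $k$-median, up to polylogarithmic factors in the error. Here $w$ is the ratio of an arbitrary non-private algorithm.}\label{tab}
\end{table}

\paragraph{Overview of the Framework.}
Let $\cA$ be the non-private algorithm. Its output may encode input records, so we only release solutions that it finds on private synthetic data. We cannot check whether synthetic data preserves the loss of all solutions. We ask only that $\cA$ perform well on it, and we achieve this in three steps.

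(i) Separation: if $\cA$ performs badly on a synthetic distribution, then $\tO(s)$ real records suffice to find a function of a single record that tells this distribution from the real one with constant advantage. Together with multiplicative weights, this already gives the bounds $s^{3/2}$ and $s^2$.

(ii) Aggregation: the factor $\sqrt s$ lost in step (i) comes from composing $\tO(s)$ uses of Sample and Aggregate~\cite{NRS07}. We remove it with a mechanism that gradually lowers the sampling rate of influential records.

(iii) Recursion: the sampling rates drift, so old separating functions cannot be evaluated again on new points. This limits the progress of one run. A run that fails has nevertheless learned, in its secret state, a much better model of the data. We use the entire run as the black box of another run, to constant depth.

\paragraph{Related Work.}
Earlier ratio-preserving reductions build a private synopsis for a specific problem, such as a Euclidean coreset~\cite{GKM20,Ngu20} or a synthetic graph~\cite{EKK26}. Private Max-CSP is studied in~\cite{DLM26}. Among generic transformations, \cite{NRW19} uses an exact optimization oracle for classes with a small separator set, \cite{BGMZ22} releases a numerical value rather than a solution, and \cite{AAB26} concerns the learnability of distributions. Private evaluation of a real-valued black box is studied in~\cite{LRSS25,BLMS26}. Over exponentially large universes, efficient learners cannot in general be made private, under a cryptographic assumption~\cite{BZ16}.

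We borrow several ideas. Step (i) adapts online tampering~\cite{MM19,EMM20} and the hybrid arguments of~\cite{Vad17,KL18}, and bounds overfitting by mutual information as in~\cite{RZ16,XR17}. The way we use it combines private multiplicative weights~\cite{HR10} with private prediction~\cite{PAE17,DF18}. Retiring records that have been used too much is the idea behind individual privacy accounting~\cite{GLMRT10,FZ21}. There, the charge to a record depends only on that record and the public transcript. For a black box it depends on the other records too, so retiring one record can set off a cascade. We control the cascade by an asymptotic coupling, a method from stochastic analysis~\cite{HMS11}.

\paragraph{Organization.}
Section~\ref{sec:prelim} has preliminaries. Section~\ref{sec:main} presents the reduction, Section~\ref{sec:app} its applications, and Section~\ref{sec:open} open questions. The longer proofs are in the appendix.

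\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
For a distribution or tuple $P$ over $U$, we write $P(f)$ for the average of $f$ under $P$, and $\ell_P(C):=P(\ell(\cdot,C))$. We say that $P$ is \emph{$\gamma$-close to $D$ on $\cT$} if $|P(f)-D(f)|\le\gamma$ for all $f\in\cT$. We assume exact real arithmetic and exact sampling from standard distributions.

\paragraph{Differential Privacy.}
An algorithm $\cM$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cM(\bX)\in E]\le e^\eps\Pr[\cM(\bX')\in E]+\delta$ for all events $E$ and all $\bX,\bX'\in U^n$ that differ in one record. An algorithm on multisets is DP \emph{under insertion} if this holds whenever one input is the other plus one element. We use the Laplace and exponential mechanisms and the composition theorems as stated in~\cite{DR14}.

\paragraph{Poisson Sampling.}
For $\mu\in\R_{\ge0}^n$, the multiset $S\sim\Poi(\mu)$ contains an independent Poisson number of copies of each $x_i$, with mean $\mu_i$. Let $D_\mu$ be the distribution that picks $x_i$ with probability $\mu_i/\|\mu\|_1$. To form $S\sub j$, pad $S$ with a fixed element to size at least $j$, and take $j$ random elements without replacement. Conditioned on $|S|\ge j$, we have $S\sub j\sim D_\mu^j$. If $\cM$ is $(1,\delta)$-DP, then $S\mapsto\cM(S\sub j)$ is $(1,\delta)$-DP under insertion, since the two tuples can be coupled to differ in at most one place.

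\begin{fact}\label{fact:poi}
Let $\cM$ be $(1,\delta)$-DP under insertion and let $u\le1/3$. If we replace $x_i$, and change $\mu_i$ within $[0,u]$, then the probabilities $P,P'$ of any event for $\cM(S)$ satisfy $P\le e^{eu}P'+2\delta$.
\end{fact}
\begin{proof}
Let $P_j$ be the probability given that $x_i$ is drawn $j$ times. Then $P_j\le e^j(P_0+\delta)$, so $P\le e^{(e-1)u}(P_0+\delta)$. Also $P'\ge e^{-u}P_0$.
\end{proof}

\section{Private Optimization from a Black Box}\label{sec:main}

We work with i.i.d.\ records, and require the black box to succeed only on inputs that resemble the true distribution. Fix a constant $\gamma$ such that $1/\gamma$ is an integer and at least $10$. Let $\lambda:=\gamma^4/32$.

\begin{definition}[Reliability]\label{def:rel}
A randomized algorithm $\cA:U^m\to\cC$ is \emph{$\tau$-reliable} for a distribution $D$ if there is a family $\cT\subseteq[0,1]^U$ such that (i) $\ell(\cdot,C)\in\cT$ for all $C\in\cC$, (ii) $2|\cT|e^{-2\gamma^2m}\le\gamma$, and (iii) $\E\,\ell_D(\cA(Z))\le\tau$ for every $Z\in U^m$ that is $3\gamma$-close to $D$ on $\cT$.
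\end{definition}

\begin{theorem}\label{thm:core}
There is an algorithm with oracle access to $\cA$ and $\ell$ that takes $n_*=\tO(t(m,N))$ records, runs in time $\poly(n_*,N)$, and is $(1,\delta)$-DP for every $\cA$. If the records are i.i.d.\ from $D$ and $\cA$ is $\tau$-reliable for $D$, then with probability $0.999$ its output $C$ satisfies $\ell_D(C)\le\tau+12\gamma$.
\end{theorem}

The algorithm does not need to know $\tau$ or $\cT$. For the analysis, fix $D$, $\tau$ and $\cT$. A \emph{pool} is an explicitly given distribution $P$ on $U$. It is \emph{good} if $\E_{Z\sim P^m}\,\ell_D(\cA(Z))\le\tau+10\gamma$, and \emph{bad} otherwise. Our goal is to release a short list of pools that contains a good one. We measure progress by the log-likelihood $\lik(\nu):=D(\ln\nu)\le0$ of a secret distribution $\nu$, using the inequality
\begin{equation}\label{eq:mw}
D\big(\ln(1+\lambda g)\big)-\ln\big(1+\lambda P(g)\big)\ \ge\ \lambda\big(D(g)-P(g)\big)-\lambda^2/2\qquad\text{for }g\in[0,1]^U .
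\end{equation}

\subsection{Separating a Bad Pool from the Data}

\begin{lemma}\label{lem:sep}
There is a (non-private) $\poly(m,N)$-time algorithm $\Sep(\bX,P)$ that takes $m_0=O(m\log N)$ records and a pool, and outputs $g\in\{0,1\}^U$, with the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item There is a fixed family $\cG\subseteq[0,1]^U$ of size at most $N^{2m_0}$ such that $\E[g]$ lies in the convex hull of $\cG$ for all $\bX$ and $P$.
\item If $P$ is bad and $\bX$ is i.i.d.\ from a distribution $D'$ that is $\lambda$-close to $D$ on $\cG\cup\cT$, then $G:=\E[g]$ satisfies $D(G)-P(G)\ge3\lambda$.
\end{enumerate}
\end{lemma}

A plain hybrid argument would give an advantage of only about $1/m$. Instead, we turn a sample from $P$ into a sample from $D'$ one position at a time, and we decline a replacement whenever it would make $\cA$ do better. Then $\cA$ still does badly at the end. By reliability, we must have declined a constant fraction of the replacements, and this yields $g$. The proof is in Appendix~\ref{app:sep}. From now on, let $s_0:=3m_0\ln N$, so that $|\cG\cup\cT|<e^{s_0}$.

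\subsection{A First Algorithm}

\begin{lemma}\label{lem:first}
There is a polynomial-time $(1,\delta)$-DP algorithm that outputs $O(\log N)$ pools, one of which is good with probability $0.9999$. It uses $\tO(m^{3/2})$ records if $\delta>0$, and $\tO(m^2)$ records if $\delta=0$.
\end{lemma}

\begin{proof}
Let $R=\lceil\lambda^{-2}\ln N\rceil+1$, let $T=O(s_0)$ be large enough, and let $\nu_1$ be uniform. In round $r\le R$, publish $T$ independent samples from $\nu_r$, and let $P_r$ be their empirical distribution. Run $\Sep(\cdot,P_r)$ on $Q$ fresh blocks of $m_0$ records, let $g_r$ be the average output, and set $\nu_{r+1}\propto\nu_r(1+\lambda g_r)$.

\emph{Privacy.} Fix the coins of $\Sep$. Given the published samples, one record affects one $g_r$, by at most $1/Q$ at each point. Hence each of the $RT$ samples is $(2\lambda/Q)$-DP. By composition, $Q=RT$ suffices if $\delta=0$, and $Q=O(\sqrt{RT\log(1/\delta)})$ suffices otherwise. We use $RQm_0$ records.

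\emph{Accuracy.} By Hoeffding's inequality, with probability $0.9999$, every $g_r$ is within $\lambda/4$ of its conditional mean at each point, and every $P_r$ is $\lambda/2$-close to $\nu_r$ on $\cG$. If $P_r$ is bad, then $D(g_r)-\nu_r(g_r)\ge2\lambda$, so $\lik(\nu_{r+1})\ge\lik(\nu_r)+\lambda^2$ by~\eqref{eq:mw}. Since $\lik(\nu_1)=-\ln N$, this cannot happen $R$ times.
\end{proof}

\subsection{Sample and Aggregate with Linearly Many Queries}

A \emph{query} is an arbitrary randomized algorithm $h$ that maps multisets over $U$ to $[0,1]$. With standard composition, answering $T$ queries on subsamples of size $m$ takes about $m\sqrt T$ records. The next theorem needs little more than $\max\{m,T\}$. In exchange, the answers refer to a slightly reweighted dataset.

\begin{theorem}\label{thm:filter}
There is an absolute constant $c$ for which the following holds. Let $J$ be a positive integer, $\delta\in(0,1/2]$, $\Lambda:=cJ\ln(n/\delta)$, $\max\{n^{1/J},\Lambda^{20}\}\le K\le n$, and $q:=K^{-4}$. There is a mechanism that holds $n$ records and gives answers $a_t\in[0,1]$ to up to $n$ adaptive queries $h_t$. Before receiving $h_t$, it has a secret vector $\mu^t\in(0,q]^n$. At the end, the analyst may name a time $t$ and an algorithm $\cM$ that is $(1,\delta)$-DP under insertion, and receives $\cM(S)$ for $S\sim\Poi(\mu^t)$. Moreover:
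\begin{enumerate}[label=(\alph*),nosep]
\item The analyst's view is $(1,n^{O(J)}\delta)$-DP.
\item Conditioned on the past and on $h_t$, with probability at least $1-1/K$, the answer $a_t$ is within $K^{-1/5}$ of $\E_{S\sim\Poi(\mu^t)}h_t(S)$, and $\Poi(\mu^{t+1})$ is within $1/K$ of $\Poi(\mu^t)$ in total variation.
\item With probability at least $1-K^{-1/2}$, we have $\|\mu^t-q\mathbf 1\|_1\le qn/\sqrt K$ for all $t$.
\end{enumerate}
The mechanism uses $n^{O(J)}$ time and evaluations of the queries.
\end{theorem}

The vector $\ln\mu^t$ performs a random walk. Its drift lowers the rates of every small tuple of records that has a joint effect on the current query. Consider two runs with nearby states. The drift draws them together, up to one error term, which reflects that the effect of a tuple depends on the rates of other records. The walk has Gaussian noise in exactly the directions that this term involves. A small shift of the noise therefore cancels the term, and the total size of the shifts is bounded by the initial distance, whatever the number of steps. The proof is in Appendix~\ref{app:filter}.

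\subsection{The Recursive Algorithm}

By duplicating elements, assume that $U=\{0,1\}^b$ with $b\ge4$. A \emph{model} is a distribution $\nu$ on $U$ in which each conditional probability $\nu(1\mid u)$ of a bit, given the prefix $u$, lies in $[1/b,1-1/b]$. To \emph{smooth} a distribution, replace each conditional probability $z$ by $(1-2/b)z+1/b$. This yields a model and decreases no probability by more than a factor of $16$. For a large constant $c_1$, let
\begin{gather*}
R=\lceil\eta\ln N+8/\lambda^2\rceil,\qquad L=\lceil1/(\lambda^2\eta)\rceil,\qquad K=\big\lceil(mN)^{\eta/(20L)}(c_1\ln(mN/\delta))^{21}\big\rceil,\\
T=\lceil K^3e^{2\lambda R}Rs_0\rceil,\qquad n_0=(b+R)T,\qquad n_j=4K^4n_{j-1}.
\end{gather*}
The algorithm $\Level_j$ takes $n_j$ records. It returns a \emph{public} list of pools and a \emph{secret} model. $\Level_0$ returns the empty list and the uniform model. For $j\ge1$, $\Level_j$ gives its records to the mechanism of Theorem~\ref{thm:filter} and proceeds as follows.

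\begin{enumerate}
\item Generate $T$ points, one bit at a time. Given the current prefix $u$, ask the query that runs $\Level_{j-1}(S\sub n_{j-1})$ and returns $\nu(1\mid u)$, where $\nu$ is the secret model of that run. Set the next bit to $1$ with probability equal to the answer. Let $P_1$ be the empirical distribution of these points.
\item For $r=1,\dots,R$ do the following. For $t=1,\dots,T$, draw $y_t\sim P_r$, and let $a_t$ be the answer to the query that returns $g(y_t)$ for $g=\Sep(S\sub m_0,P_r)$. Let $P_{r+1}$ give each $y_t$ weight proportional to $1+\lambda a_t$.
\item Pick one of the $T$ points of Step 1 at random, and name the time at which it was begun. Request the public list of $\Level_{j-1}(S\sub n_{j-1})$. Return this list together with $P_1,\dots,P_R$.
\item Let $\nu_t$ be the model whose conditional probabilities are the expected values of the queries of Step 1, at the state in which the $t$th point was begun. Let $\bar\nu:=\frac1T\sum_t\nu_t$. Let $G_r$ be the expected output of $\Sep(S\sub m_0,P_r)$, averaged over the $T$ states of round $r$. The secret model is obtained by normalizing and smoothing $\bar\nu\cdot\prod_{r\le R}(1+\lambda G_r)$.
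\end{enumerate}
Only Step 4 reads the state of the mechanism. It estimates all the values $\nu_t(1\mid u)$ and $G_r(y)$ by sampling, to within $1/K$ and with total failure probability $1/K$. In Appendix~\ref{app:level}, we show that each level either produces good pools or raises the likelihood by $\Omega(\log N)$. This gives:

\begin{lemma}\label{lem:level}
For $\delta>0$, $\Level_L$ uses $\tO(m(mN)^\eta)$ records and runs in polynomial time. Its public list is $(1,\delta)$-DP, has $LR$ pools, and contains a good pool with probability at least $1/(LR)$.
\end{lemma}

\subsection{Putting Things Together}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Either apply Lemma~\ref{lem:first}, or apply Lemma~\ref{lem:level} to $O(LR)$ disjoint blocks, whichever needs fewer records. With probability $0.9999$ we obtain a good pool. For each pool $P$, run $\cA$ on $O(1/\gamma)$ independent samples from $P^m$. By Markov's inequality, each run on a good pool has loss at most $\tau+11\gamma$ with probability at least $\gamma/2$. Finally, choose among the resulting $O(\log^2N)$ solutions by the exponential mechanism on $O(\log N)$ fresh records. This loses at most another $\gamma$ with probability $0.9999$. The stages use disjoint records, so the algorithm is $(1,\delta)$-DP.
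\end{proof}

\section{Applications}\label{sec:app}

\subsection{Decomposable Problems}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $D$ be uniform on $\bX$, let $\ell^*:=\min_C\ell_D(C)$, and let $\cT=\{\ell(\cdot,C):C\in\cC\}$. For a suitable $m=O(s)$, a $w$-approximation algorithm is $\tau$-reliable for $D$ with $\tau=w(\ell^*+3\gamma)+3\gamma$. Draw $S\sim\Poi(\frac\eps3\mathbf 1)$ and apply Theorem~\ref{thm:core} to $S\sub n_*$, with $\gamma\le\alpha/(3w+15)$ and with $\delta/2$ in place of $\delta$. This is $(\eps,\delta)$-DP by Fact~\ref{fact:poi}. If $n\ge6n_*/\eps$, then $|S|\ge n_*$ except with probability $e^{-n_*/4}$. For maximization, use the loss $1-\ell$.
\end{proof}

For example, consider a Max-CSP on $v$ variables with constant arity and alphabet, where each record is a satisfiable constraint. Here $s=O(v)$, $N=\poly(v)$, and the optimum satisfies a constant fraction of the constraints. For $\delta>0$, any ratio $w$ thus carries over, up to a factor $1+\alpha$, with an additive error of $\tO(v^{1+\eta}/\eps)$ constraints. The same holds under global constraints that keep the optimum at $\Omega(n)$, as in Max-Bisection.

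\subsection{$k$-means and $k$-median}

To prove Theorem~\ref{thm:metric}, we first find a constant-factor solution privately. We then sample points in proportion to their cost in it, using rings as in~\cite{Che09}. This makes an additive $\gamma$ in the loss worth $O(\gamma)\cdot\opt$ in the cost. The details are in Appendix~\ref{app:cluster}. For general metrics, one may plug in the $(1+2/e+\alpha)$-approximation for $k$-median announced in~\cite{Ope26}. Any approximation scheme for a special class of metrics also becomes a private one.

In Euclidean space, the projection and covers of~\cite{GKM20} shrink the universe to $k^{O(1)}\log n$ points, which gives the following. Here one may take $w=11/3+\alpha$ for $k$-means and $w=1.72$ for $k$-median~\cite{BGH26}.

\begin{corollary}\label{cor:euclid}
Let $\delta>0$ and $p\in\{1,2\}$. A polynomial-time $w$-approximation algorithm for Euclidean $(k,p)$-Clustering yields a polynomial-time $(\eps,\delta)$-DP algorithm that, on points in the unit ball of $\R^d$, outputs a $\big(w(1+\alpha),\tO((k^{1+\eta}+k\sqrt d)/\eps)\big)$-approximation with probability $0.9$.
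\end{corollary}

\section{Conclusion and Open Questions}\label{sec:open}

Over a universe of polynomial size, the best efficient approximation ratio is compatible with almost the sample complexity of the exponential mechanism. Several gaps remain. We do not know whether the factor $(sN)^\eta$ can be made polylogarithmic, or whether $s^2$ can be improved for pure DP. We absorb the additive $\alpha$ into the ratio only for clustering and for problems whose optimum is $\Omega(n)$. Finally, the exponent in the running time of the recursive algorithm grows quickly with $1/\alpha$ and $1/\eta$, so that algorithm is not practical.

\appendix

\section{Separation: Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Let $\kappa$ be the least multiple of $2/\gamma^2$ that is at least $256\gamma^{-8}\ln(3N)$, and let $m_0:=m(\kappa+1)$. Split the records into a tuple $\bX_0$ of size $m$ and batches $\bX_1,\dots,\bX_m$ of size $\kappa$. Draw batches $\bY_1,\dots,\bY_m$ of size $\kappa$ from $P$. For $Z\in U^m$, let $\Phi(Z):=\E\,\ell_{\bX_0}(\cA(Z))$ and $\Phi_D(Z):=\E\,\ell_D(\cA(Z))$, where the expectations are over the coins of $\cA$. For $i=1,\dots,m$, $\Sep$ chooses $z_i$ and $g_i$ as follows.
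\begin{enumerate}
\item For $y\in U$, let $V_i(y)$ be the mean of $\Phi(z_1,\dots,z_{i-1},y,y'_{i+1},\dots,y'_m)$ over independent uniform $y'_j\in\bY_j$. By sampling with fresh coins, compute $\hat V_i$ with $\E\|\hat V_i-V_i\|_\infty\le\gamma/m$.
\item Sort $\bX_i$ and $\bY_i$ in decreasing order of $\hat V_i$. Pick $u\in[\kappa]$ uniformly, and let $u'\in[\kappa]$ equal $u+\gamma^2\kappa/2$ modulo $\kappa$. Let $x_i$ be the $u$th element of $\bX_i$, and $y_i$ the $u'$th element of $\bY_i$.
\item If $\hat V_i(x_i)\ge\hat V_i(y_i)$, set $z_i=x_i$. Otherwise set $z_i=y_i$, and call $i$ \emph{declined}.
\item If $i$ is declined and $u'>u$, let $g_i$ be the indicator of $\{y:\hat V_i(y)<\hat V_i(y_i)\}$. Otherwise let $g_i=0$.
\end{enumerate}
The output is $g=g_i$ for a uniformly random $i$. Let $\cG$ consist of the conditional means of $g$ given the records and all the $\bY_i$. There are at most $N^{2m_0}$ of these, which proves (a). We prove (b) in two steps.

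\paragraph{Many Positions Are Declined.}
Given everything chosen before $u$, the element $y_i$ is uniform in $\bY_i$. So $V_i(y_i)$ has conditional mean $V_{i-1}(z_{i-1})$ for $i>1$, and $\E V_1(y_1)=\E_{Z\sim P^m}\Phi(Z)$. Since $\hat V_i(z_i)\ge\hat V_i(y_i)$, summing over $i$ gives
\[
\E\,\Phi(z)\ge\E_{Z\sim P^m}\Phi(Z)-2\gamma .
\]
By Definition~\ref{def:rel}(ii), a sample of size $m$ from $D'$ is $2\gamma$-close to $D$ on $\cT$ with probability at least $1-\gamma$. Applied to $\bX_0$, this gives $\E\|\Phi-\Phi_D\|_\infty\le3\gamma$. As $P$ is bad, we conclude that $\E\,\Phi_D(z)>\tau+2\gamma$.

Each $x_i$ is a uniformly random element of $\bX_i$, so $(x_1,\dots,x_m)$ is i.i.d.\ from $D'$. If this tuple is $2\gamma$-close to $D$ and at most $\gamma m$ positions are declined, then $z$ is $3\gamma$-close to $D$, and $\Phi_D(z)\le\tau$. Hence more than $\gamma m$ positions are declined with probability at least $\gamma$. A random $i$ is thus declined with probability at least $\gamma^2$. Since $u'<u$ with probability $\gamma^2/2$, it is declined with $u'>u$ with probability at least $\gamma^2/2$. In that case $g_i$ equals $1$ on at least $\kappa-u$ elements of $\bX_i$ and on at most $\kappa-u'$ elements of $\bY_i$. Therefore
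\begin{equation}\label{eq:emp}
\E\big[\bX_i(g_i)-\bY_i(g_i)\big]\ge\gamma^4/4 .
\end{equation}

\paragraph{The Batches Are Not Overfitted.}
Let $e_i$ be the maximum of $|\bY_i(f)-P(f)|$ over indicators $f$ of sublevel sets of $\hat V_i$. If $\hat V_i$ were independent of $\bY_i$, we would have $\Pr[e_i>v]\le2e^{-2\kappa v^2}$ by the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas90}, and so $\E\,e^{\kappa e_i^2}\le3$. The variational formula for relative entropy then gives, in general,
\[
\kappa\,\E\,e_i^2\le I(\bY_i;\hat V_i)+\ln3 .
\]
Now $\hat V_i$ is computed from $(\bX_0,z_{<i},\bY_{>i})$ and fresh coins, and $\bY_i$ is independent of $(\bX_0,\bY_{>i})$. By the chain rule,
\[
\sum_iI(\bY_i;\hat V_i)\le\sum_iI(\bY_i;z\mid\bX_0,\bY_{>i})=I(\bY_1,\dots,\bY_m;z\mid\bX_0)\le m\ln N .
\]
So for a random $i$ we have $\E\,e_i\le\sqrt{\ln(3N)/\kappa}\le\gamma^4/16$. The same bound holds for $\bX_i$ and $D'$, because $\bX_i$ is independent of $\hat V_i$. With~\eqref{eq:emp}, we get $D'(G)-P(G)\ge\gamma^4/8=4\lambda$. Finally, $|D'(G)-D(G)|\le\lambda$ by (a). \qed

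\section{Sample and Aggregate: Proof of Theorem~\ref{thm:filter}}\label{app:filter}

\subsection{The Mechanism}

The state is a vector $\theta\in(-\infty,0]^n$, initially $0$, and $\mu_i:=qe^{\theta_i}$. Fix the current query $h$, and let $f:=\E_{S\sim\Poi(\mu)}h(S)$. For a tuple $I=(i_1,\dots,i_r)\in[n]^r$, possibly empty or with repetitions, define
\[
\phi_I:=K^{(r+1)/2}\,\mu_{i_1}\cdots\mu_{i_r}\,\frac{\partial^rf}{\partial\mu_{i_1}\cdots\partial\mu_{i_r}} .
\]
We have $\partial f/\partial\mu_i=\E[h(S+x_i)-h(S)]$. So an $r$th derivative is the mean of an $r$-fold difference of $h$. It is at most $2^r$ in absolute value and can be estimated by sampling. We write $Ii$ for $I$ with $i$ appended, $\partial_\Delta$ for the derivative with respect to $\theta$ in direction $\Delta\in\R^n$, and $\Delta(I):=\Delta_{i_1}+\dots+\Delta_{i_r}$. The product rule gives
\begin{equation}\label{eq:der}
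\partial_\Delta\phi_I=\Delta(I)\,\phi_I+K^{-1/2}\sum_i\Delta_i\phi_{Ii}.
\end{equation}

\begin{lemma}\label{lem:bessel}
For $1\le r\le J+1$, we have $\sum_{|I|=r}\phi_I^2\le K^{-2r}$.
\end{lemma}
\begin{proof}
Let $\pi_\mu$ be the mass function of the vector of Poisson counts. We have $\sum\pi_{\mu+u}\pi_{\mu+v}/\pi_\mu=\exp(\sum_iu_iv_i/\mu_i)$. Differentiating at $u=v=0$ shows that the functions $\partial^a\pi_\mu/\pi_\mu$, for multi-indices $a$, are orthogonal under $\pi_\mu$ with squared norms $a!/\mu^a$. By Bessel's inequality, $\sum_a(\mu^a/a!)(\partial^af)^2\le1$. A multi-index of order $r$ corresponds to $r!/a!$ tuples, and $\mu^a\le q^r$. So the sum in the lemma is at most $r!\,K^{r+1}q^r=r!\,K^{1-3r}\le K^{-2r}$.
\end{proof}

Let $\sigma:=K^{1/4}$, and let $\#_i(I)$ be the number of occurrences of $i$ in $I$. Define a vector $\omega\in\R^n$, and a matrix $B$ with one column for each tuple of length less than $J$, by
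\[
\omega_i:=\sum_{|I|\le J}\#_i(I)\,\phi_I^2,\qquad B_{i,I}:=K^{-1/2}\phi_{Ii}.
\]
Lemma~\ref{lem:bessel} implies
\begin{equation}\label{eq:size}
\sum_{1\le|I|\le J}\phi_I^2\le2K^{-2},\qquad\|\omega\|_1\le2JK^{-2},\qquad\|B\|_F^2\le2K^{-3}.
\end{equation}

Let $\rho:=n^{-c_0J}$, where $c_0$ is a large absolute constant and $c$ is large compared to $c_0$. On each query, the mechanism estimates the vector $(\phi_I)_{|I|\le J}$ to Euclidean error $\rho^3$, with failure probability $e^{-\Lambda}$. It projects the estimate onto the convex set given by the first inequality of~\eqref{eq:size}. From the result it computes $\hat f$, $\hat\omega$ and $\hat B$, which always obey~\eqref{eq:size}. It then draws a standard Gaussian scalar $\xi_*$ and a standard Gaussian vector $\xi$. It answers $\hat f+\xi_*/\sigma$, clipped to $[0,1]$, and updates
\[
\theta\leftarrow\min\{0,\ \theta-\hat\omega+\sigma\hat B\xi\}\qquad\text{(coordinatewise).}
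\]
The running time is $n^{O(J)}$.

\subsection{Accuracy}

The first claim of (b) is a Gaussian tail bound. By~\eqref{eq:size} and Markov's inequality, $\theta$ moves by at most $1$ in Euclidean norm, except with probability $O(K^{-2})$. The total variation distance between $\Poi(\mu)$ and $\Poi(\mu')$ is at most $\|\sqrt\mu-\sqrt{\mu'}\|\le\sqrt q\,\|\theta-\theta'\|$. This proves (b).

For (c), let $M_i^t$ be the sum of the terms $\sigma(\hat B\xi)_i$ up to time $t$. This is a martingale, and $\max_t|\theta_i^t|\le\sum_t\hat\omega_i^t+2\max_t|M_i^t|$. By Doob's inequality, Cauchy--Schwarz and~\eqref{eq:size},
\[
\E\sum_i\max_t|\theta_i^t|\le2JnK^{-2}+4\sqrt n\cdot\sqrt{2n\sigma^2K^{-3}}\le n/K .
\]
Since $\|\mu-q\mathbf 1\|_1\le q\|\theta\|_1$, Markov's inequality gives (c).

\subsection{Privacy}

We first show that the final release depends smoothly on the state.

\begin{lemma}\label{lem:final}
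Let $\cM$ be $(1,\delta)$-DP under insertion, and let $P(\theta):=\Pr_{S\sim\Poi(\mu)}[\cM(S)\in E]$. Then $\ln\max\{P,\delta\}$ is $\sqrt{5q\Lambda}$-Lipschitz in $\theta$.
\end{lemma}
\begin{proof}
Suppose that $P\ge\delta$, and let $a_i:=\Pr[\cM(S+x_i)\in E]/P-1\in[-1,e]$. Then $\partial\ln P/\partial\theta_i=\mu_ia_i$. Conditioned on $\cM(S)\in E$, the $i$th count $S_i$ has mean $\mu_i(1+a_i)$. By Jensen's inequality, and because $e^u-1-u\le u^2$ for $|u|\le1$,
\[
P\cdot e^{\sum_i\mu_ia_i^2/3}\le\E\,e^{\sum_ia_i(S_i-\mu_i)/3}\le e^{\sum_i\mu_ia_i^2/9}.
\]
Thus $\sum_i\mu_ia_i^2\le5\ln(1/\delta)$, and $\|\nabla_\theta\ln P\|^2\le5q\Lambda$.
\end{proof}

The main step compares runs that start from nearby states.

\begin{lemma}\label{lem:link}
Consider runs on $\bX$ and $\bX'$ with initial states $\theta,\theta'$, where $\|\theta-\theta'\|\le\rho$. Assume that either $\bX=\bX'$, or they differ only in record $i$ and $\theta_i\le3\ln\rho$. Then the probabilities $P,P'$ of any event in the analyst's view satisfy $P\le e^{\eps_1}P'+O(\delta)$, where $\eps_1=O(\rho\sqrt\Lambda/\sigma)$.
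\end{lemma}

\begin{proof}
Fix the analyst's coins, and assume first that $\bX=\bX'$.

\emph{The coupling.} Perform the first run as usual. Perform the second with its own estimates, but with Gaussians $\xi_*+v_*$ and $\xi+v$, where
\[
\Delta:=\theta'-\theta,\qquad v_*:=\sigma(\hat f-\hat f'),\qquad v:=-(2/\sigma)B^\top\Delta .
\]
Here $\theta,\theta'$ are the current states, and unprimed quantities refer to the first run. The shifts are determined before the Gaussians are drawn. The choice of $v_*$ makes the two answers equal, so the runs receive the same next query. We stop shifting if the sum of $v_*^2+\|v\|^2$ over time would exceed $V:=30\rho^2/\sigma^2$. We will show that, with probability $1-\delta$, this never happens and $\|\Delta\|\le2\rho$ throughout.

\emph{One step.} Suppose that $\|\Delta\|\le2\rho$. Let $u_I:=\partial_\Delta\phi_I$ and $e_I:=K^{-1/2}\sum_i\Delta_i\phi_{Ii}$, and define
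\[
Q:=\sum_{|I|\le J}u_I^2+\|B^\top\Delta\|^2,\qquad y:=\partial_\Delta\omega+2BB^\top\Delta,\qquad z:=\sigma(\partial_\Delta B)\xi .
\]
We assume that the estimates of both runs are accurate, and that each coordinate of $\xi$ and $z$ is at most $\sqrt\Lambda$ times its conditional standard deviation in absolute value. Over all steps, this fails with probability at most $n^{O(J)}e^{-\Lambda/2}\le\delta/2$.

By~\eqref{eq:der}, the first two derivatives of $f$, $\omega$ and $B$ are bounded by $n^{O(J)}$ on $(-\infty,0]^n$. So the errors from estimation and from first-order Taylor expansion are at most $n^{O(J)}\rho^2\le\rho/n^3$, by the choice of $c_0$. Taking the minimum with $0$ does not increase distances. Hence the next difference $\Delta^+$ satisfies
\begin{equation}\label{eq:step}
\|\Delta^+\|\le\|\Delta-y+z\|+\rho/n^3 .
\end{equation}
Since $\phi_\emptyset=\sigma^2f$, we also have $|v_*|\le|u_\emptyset|/\sigma+\rho/n^3$, and so
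\begin{equation}\label{eq:shift}
v_*^2+\|v\|^2\le6Q/\sigma^2+2\rho^2/n^6 .
\end{equation}
By~\eqref{eq:der}, $\Delta(I)\phi_I=u_I-e_I$. This gives the key inequality
\[
\langle\Delta,\partial_\Delta\omega\rangle=2\sum_{|I|\le J}\Delta(I)\phi_Iu_I=2\sum_{|I|\le J}(u_I-e_I)u_I\ge\sum_{|I|\le J}(u_I^2-e_I^2).
\]
The terms $e_I^2$ with $|I|<J$ sum to $\|B^\top\Delta\|^2$. By Lemma~\ref{lem:bessel}, those with $|I|=J$ sum to at most $K^{-2J}\|\Delta\|^2\le\|\Delta\|^2/n^2$. Therefore
\[
\langle\Delta,y\rangle\ge Q-\|\Delta\|^2/n^2 .
\]
The second-order terms are small. By Cauchy--Schwarz and~\eqref{eq:size}, $\|y\|=O(J/K)\sqrt Q\le\sqrt Q/2$. Also $\|\partial_\Delta B\|_F^2\le Q/K$, so $\|z\|^2\le\Lambda Q/\sigma^2\le Q/4$. Lastly, $Q\le\|\Delta\|^2$ by~\eqref{eq:der} and Lemma~\ref{lem:bessel}. Squaring~\eqref{eq:step}, we obtain
\begin{equation}\label{eq:contract}
\|\Delta^+\|^2\le\|\Delta\|^2-Q+2\langle\Delta,z\rangle+O(\rho^2/n^2).
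\end{equation}

\emph{Summing over steps.} Given the past, $Y:=2\langle\Delta,z\rangle$ is a centered Gaussian. While $\|\Delta\|\le2\rho$, its variance is at most $16\rho^2Q/\sigma^2$. For $\beta>0$, the process $\exp(\beta\sum Y-\frac{\beta^2}2\sum\operatorname{Var}Y)$ is a nonnegative martingale. Hence, except with probability $e^{-\Lambda}$, we have $\sum Y\le\frac\beta2\sum\operatorname{Var}Y+\Lambda/\beta$ at all times. Take $\beta=\sigma^2/(16\rho^2)$. By induction on time, \eqref{eq:contract} gives
\[
\|\Delta\|^2+\tfrac12\sum Q\le\rho^2\big(1+16\Lambda/\sigma^2+O(1/n)\big)\le2\rho^2 .
\]
So $\|\Delta\|\le2\rho$ persists. As $Q\le\|\Delta\|^2$, the sum of the $Q$'s including the next step is at most $4\rho^2$. By~\eqref{eq:shift}, the shifts never exceed their budget $V$.

\emph{Change of measure.} Write $\bar v=(v_*,v)$ and $\bar\xi=(\xi_*,\xi)$. Reweight the probability space by $\exp(-\sum\langle\bar v,\bar\xi\rangle-\frac12\sum\|\bar v\|^2)$. Under the new measure, each $\bar\xi+\bar v$ is a standard Gaussian given the past, so the second run has its true distribution. Since $\sum\|\bar v\|^2\le V$, the weight is at least $\exp(-\sqrt{2V\Lambda}-V/2)$, except with probability $e^{-\Lambda}$ under the original measure. Outside the failure events, the answers of the two runs agree and their states are always within $2\rho$. By Lemma~\ref{lem:final}, the conditional probabilities of any event for the final release then agree up to a factor $\exp(2\rho\sqrt{5q\Lambda})$ and an additive $O(\delta)$. Taking expectations proves the lemma for $\bX=\bX'$.

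\emph{Different datasets.} Suppose now that the datasets differ in record $i$. As long as $\theta_i\le3\ln\rho+1$ and $\|\Delta\|\le2\rho$, we have $\mu_i,\mu_i'=O(q\rho^3)$. Replacing record $i$ then changes each $\phi_I$ by $O(\rho^3)$, and this is absorbed in the estimation errors above. Moreover, row $i$ of $\hat B$ has norm at most $\rho^2$, and $\hat\omega\ge0$. So $\theta_i$ rises by at most $1/n$ per step, and the condition persists. For the final release, Fact~\ref{fact:poi} shows that replacing record $i$ costs a further factor $e^{O(\rho^3)}$ and an additive $2\delta$.
\end{proof}

To prove (a), let $\bX$ and $\bX'$ differ in record $i$. On $\bX$, lower the initial value of $\theta_i$ from $0$ to $3\ln\rho$ in steps of at most $\rho$. Switch to $\bX'$, and raise $\theta_i$ back to $0$. This takes $O(\Lambda/\rho)$ applications of Lemma~\ref{lem:link}. The exponents add up to $O(\Lambda^{3/2}/\sigma)\le1$, and the additive terms to $O(\Lambda\delta/\rho)=n^{O(J)}\delta$. \qed

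\section{The Recursion: Proof of Lemma~\ref{lem:level}}\label{app:level}

\paragraph{Sample Size and Running Time.}
We have $e^{2\lambda R}=O(N^{\eta/2})$, so $n_L=\tO(K^{4L+3}N^{\eta/2}m)=\tO(m(mN)^\eta)$. There is a constant $J$, independent of $c_1$, with $K^J\ge n_L$. Each level asks $n_0\le n_j$ queries and makes polynomially many calls to the level below. As $L$ is a constant, the total time is polynomial.

\paragraph{Privacy.}
The public list of $\Level_j$ is computed from the analyst's view. The secret models of lower levels are used only inside queries, which may be arbitrary algorithms. By Theorem~\ref{thm:filter}(a), if the list of $\Level_{j-1}$ is $(1,\delta_{j-1})$-DP, then that of $\Level_j$ is $(1,n_L^{O(J)}\delta_{j-1})$-DP. We start from $\delta_0=\delta/n_L^{O(JL)}$. Then $\Lambda=O(\ln(K/\delta))$ at every level, so $K\ge\Lambda^{20}$ when $c_1$ is large.

\paragraph{Accuracy.}
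Let the \emph{score} of a run be the likelihood $\lik$ of its secret model plus the number of good pools in its list. Both terms refer to the fixed distribution $D$. Scores lie in $[-b\ln b,LR]$. We prove the following claim by induction on $j$: if the records are i.i.d.\ from some $D'$ that is $(L-j)K^{-1/3}$-close to $D$ on $\cG\cup\cT$, then
\begin{equation}\label{eq:claim}
\E[\text{score of }\Level_j]\ge-\ln N+j(\lambda^2R-7).
\end{equation}
For $j=L$, the right side is at least $1$. Since $\lik\le0$, the expected number of good pools is then at least $1$, and the lemma follows. The case $j=0$ is immediate, so let $j\ge1$.

\emph{The sampled distributions.} By Hoeffding's inequality and Theorem~\ref{thm:filter}(c), except with probability $O(K^{-1/2})$, every state has $\|\mu\|_1\ge2n_{j-1}$, and $D_\mu$ is $K^{-1/3}$-close to $D'$ on $\cG\cup\cT$. Then $S\sub n_{j-1}$ and $S\sub m_0$ are within total variation $1/K$ of i.i.d.\ samples from $D_\mu$. So the induction hypothesis applies at every state, up to this error. Also, since $LK^{-1/3}\le\lambda$, Lemma~\ref{lem:sep} gives
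\begin{equation}\label{eq:adv}
D(G_r)-P_r(G_r)\ge2\lambda\qquad\text{whenever $P_r$ is bad.}
\end{equation}

\emph{The pools track the secret model.} Let $\Psi$ be the set of products of at most $R$ functions $1+\lambda g$ with $g\in\cG$. It is a fixed family of at most $e^{Rs_0}$ functions, with values in $[1,e^{\lambda R}]$.

Apply Theorem~\ref{thm:filter}(b) to each bit of the $t$th point of Step 1 in turn. Given the past, this point equals $y$ with probability at least
\[
\prod_{i\le b}(1-1/K)\big(\nu_t(y_i\mid y_{<i})-K^{-1/5}-b/K\big)\ge\nu_t(y)/2 ,
\]
where we used $\nu_t(y_i\mid y_{<i})\ge1/b$. In Step 2, the state is fixed before $y_t$ is drawn. Given $y_t$ and the past, the mean of $a_t$ is within $2K^{-1/5}$ of the mean of $g(y_t)$ at that state. Let $Z_r:=\frac1T\sum_t(1+\lambda a_t)$ in round $r$. By Azuma's inequality, the choice of $T$ and a union bound, except with probability $1/K$, all $\psi\in\Psi$ and $r\le R$ satisfy
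\[
P_1(\psi)\ge\bar\nu(\psi)/3,\qquad\big|Z_rP_{r+1}(\psi)-P_r((1+\lambda G_r)\psi)\big|\le3K^{-1/5}P_r((1+\lambda G_r)\psi).
\]
These constraints are linear in $\psi$, so they hold on the convex hull of $\Psi$. By Lemma~\ref{lem:sep}(a), the hull contains $\psi_r:=\prod_{r'\ge r}(1+\lambda G_{r'})$ for every $r$. Using $\psi=1$ to bound $Z_r$, and then $\psi=\psi_{r+1}$, we get
\[
P_{r+1}(\psi_{r+1})\ge(1-6K^{-1/5})\,\frac{P_r(\psi_r)}{1+\lambda P_r(G_r)} .
\]
Since $\psi_{R+1}=1$ and $K^{1/5}\ge12R$, the normalizing constant in Step 4 satisfies
\[
\bar\nu(\psi_1)\le6\prod_{r\le R}\big(1+\lambda P_r(G_r)\big).
\]

\emph{The gain in score.} The estimation in Step 4 loses at most a factor of $2$ in each probability, and smoothing loses at most $16$. By~\eqref{eq:mw}, the secret model $\nu$ thus satisfies
\[
\lik(\nu)\ge\lik(\bar\nu)+\sum_{r\le R}\Big(\lambda\big(D(G_r)-P_r(G_r)\big)-\lambda^2/2\Big)-6 .
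\]
By~\eqref{eq:adv}, the $r$th term is at least $\lambda^2$ if $P_r$ is bad, and it is always at least $\lambda^2-1$. Hence
\[
\lik(\nu)+|\{r\le R:P_r\text{ is good}\}|\ge\lik(\bar\nu)+\lambda^2R-6 .
\]
Apply Jensen's inequality to the average over $t$ and then to each conditional probability. It shows that $\lik(\bar\nu)$ is at least the expected likelihood of the secret model of $\Level_{j-1}(S\sub n_{j-1})$, where $S$ is drawn at the start of a random point of Step 1. Step 3 inherits the public list of a run with exactly this distribution. So, given Steps 1 and 2, $\lik(\bar\nu)$ plus the expected number of inherited good pools is at least the expected score of that run, which the induction hypothesis bounds. All the failure events together cost $O(K^{-1/2})\cdot(b\ln b+LR)\le1$ in expectation. This proves~\eqref{eq:claim}. \qed

\section{$k$-means and $k$-median}\label{app:cluster}

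\subsection{Proof of Theorem~\ref{thm:metric}}

The algorithm has three stages, each using a third of the privacy budget. The proof also works if the non-private algorithm has an additive error of $1$.

\paragraph{A Coarse Solution.}
This stage is standard~\cite{JNN21}. For each $r\in\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$, run $k\lceil\ln n\rceil$ steps of greedy coverage with balls of radius $2r$ centered in $U$, choosing each ball by the exponential mechanism. If $\delta>0$, each step may use privacy parameter $\Omega(\eps'/\log(1/\delta'))$, and the run is $(\eps',\delta')$-DP regardless of its length~\cite{GLMRT10}. If $\delta=0$, we use basic composition. Let $E$ denote a quantity that is $\tO(k/\eps)$ in the first case and $\tO(k^2/\eps)$ in the second.

The input points within distance $r$ of an optimal solution can be covered by $k$ of our balls. By the usual analysis of the greedy algorithm, with high probability we cover at least as many points, less $E$. Summing over $r$, the set of all chosen centers has cost at most $4^p\opt+O(E)$. Move each input point to its nearest chosen center, add Laplace noise to the $\tO(k)$ counts, truncate them at zero, and run the non-private algorithm. By the triangle inequality and Markov's inequality, with probability $0.999$ the result $C_0\in\cC$ has cost $O(\opt+E)$.

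\paragraph{Cells.}
For $v\in U$, let $r(v)$ be the least number in $\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$ that is at least $\dist(v,C_0)^p$. Partition $U$ into $O(k\log n)$ \emph{cells} by the nearest center of $C_0$ and the value of $r$. For each cell $Q$, let $r_Q$ be this value, fix a point $v_Q\in Q$, and let $n_Q$ be the number of input points in $Q$. Release noisy counts $\tn_Q\ge0$. With probability $0.999$, $\sum_Q|\tn_Q-n_Q|\le E$. Let
\[
W:=\sum_Qn_Qr_Q,\qquad\tW:=\sum_Q\tn_Qr_Q,\qquad\base(C):=\frac1{\tW}\sum_Q\tn_Q\dist(v_Q,C)^p .
\]
Then $\opt\le\cost_{\bX}(C_0)\le W=O(\opt+E)$.

Let $\xi>0$ be a small constant. Since $\dist(v,v_Q)^p\le2^pr_Q$ for $v\in Q$, there is a constant $H=H(\xi,p)\ge4w$ such that, for all $v\in Q$ and all $C$,
\begin{equation}\label{eq:power}
|\dist(v,C)^p-\dist(v_Q,C)^p|\le\xi\dist(v_Q,C)^p+Hr_Q .
\end{equation}
Take $\gamma\le\xi/H$ and a large enough $m=O(k\log(n|F|))$, and let $n_*$ be as in Theorem~\ref{thm:core}. If $\tW\le36n_*/\eps+E/\gamma$, we output $C_0$, whose cost is within the allowed additive error. Otherwise we have $E\le\gamma\tW$ and $W\ge18n_*/\eps$, and we continue.

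\paragraph{Applying the Reduction.}
Let $D$ pick $x_i$ with probability $r(x_i)/W$. For $v\in Q$, let $\chi(v,C)$ be $(\dist(v,C)^p-\dist(v_Q,C)^p)/r_Q$, clipped to $[-H,H]$. Define the public loss
\[
\ell(v,C):=\frac{\min\{\base(C),2H\}+\chi(v,C)+H}{4H}\in[0,1].
\]
Let $\cT$ consist of these losses and the indicators of all unions of cells. Our choice of $m$ satisfies Definition~\ref{def:rel}(ii). Write $x(C):=\cost_{\bX}(C)/\tW$, and $x^*:=\opt/\tW\le2$. The triangle inequality gives $\base(C)=O(x(C)+1)$. From here on, the implied constants do not depend on $\xi$. By~\eqref{eq:power},
\begin{equation}\label{eq:approx}
\base(C)+D(\chi(\cdot,C))=x(C)\pm O(\xi)(x(C)+1).
\end{equation}

Given $Z\in U^m$, build a weighted instance as follows. Give each sample in cell $Q$ the weight $\tW/(mr_Q)$. If the total weight in $Q$ exceeds $\tn_Q$, scale it down to $\tn_Q$. Otherwise put the missing weight on $v_Q$. Let $\cA(Z)$ be the output of the non-private algorithm on this instance.

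Suppose that $Z$ is $3\gamma$-close to $D$ on $\cT$. The fraction of the sample lost by scaling down is $\sum_Q(Z(Q)-\tn_Qr_Q/\tW)_+\le5\gamma$. Also, $Z(\chi(\cdot,C))$ is within $12H\gamma$ of $D(\chi(\cdot,C))$. By~\eqref{eq:power} and~\eqref{eq:approx}, the cost of every $C$ on the weighted instance, divided by $\tW$, is therefore $x(C)\pm O(\xi)(x(C)+1)$. It follows that $\E\,x(\cA(Z))\le wx^*+O(\xi)$. Truncating $\base$ only lowers the loss, so by~\eqref{eq:approx}, $\cA$ is $\tau$-reliable for $D$ with $\tau=(wx^*+H+O(\xi))/(4H)$.

Draw $S\sim\Poi(\mu)$ with $\mu_i=\eps\,r(x_i)/9$, and apply Theorem~\ref{thm:core} to $S\sub n_*$ with $\delta/6$ in place of $\delta$. This is $(\eps/3,\delta/3)$-DP by Fact~\ref{fact:poi}. We have $D_\mu=D$ and $\|\mu\|_1\ge2n_*$. So, with probability $0.998$, the output $C$ satisfies
\[
\min\{\base(C),2H\}+D(\chi(\cdot,C))\le wx^*+O(\xi).
\]
The right side is less than $H$ and $\chi\ge-H$, so the minimum equals $\base(C)$. By~\eqref{eq:approx}, $x(C)\le wx^*+O(\xi)$. That is, $\cost_{\bX}(C)\le w\cdot\opt+O(\xi)(\opt+E)$. Choosing $\xi$ small enough completes the proof. \qed

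\subsection{Proof of Corollary~\ref{cor:euclid}}

We use two known results. The first is the reduction in~\cite[Appendix D.1]{GKM20}. It turns a private $(w',t)$-approximation in dimension $d'=O(\log k)$ into a private $(w'(1+\alpha),\tO(t+k\sqrt d/\eps))$-approximation in dimension $d$. The second is the private $(O(1),\tO(k\sqrt{d'}/\eps))$-approximation of~\cite{DHS24}. Let $C_1$ be its output in dimension $d'$.

For a small constant $\xi$, let $U$ be the union of $(\xi r)$-covers of the balls of radius $r$ around the centers of $C_1$, for $r=2,1,\frac12,\dots,2^{-\lceil\log_2n\rceil}$. Then $N=k^{O(1)}\log n$. Move each input point $x$ to its nearest point of $U$, which is at distance at most $2\xi(\dist(x,C_1)+1/n)$. For $p\le2$, this changes the cost of every solution $C$ by $O(\xi)(\cost_{\bX}(C)+\cost_{\bX}(C_1)+1)$. Let $F$ be a grid in the ball with inverse polynomial spacing, so that $\log|F|$ is polylogarithmic. Rounding weights to polynomial multiplicities and centers to $F$ adds at most $1$ to the error of the non-private algorithm. After rescaling distances by a constant, apply Theorem~\ref{thm:metric} with sufficiently small constants in place of $\alpha$ and $\eta$. \qed

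\end{document}
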